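\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\R}{\mathbf R}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

\title{Price of Width for Neural Networks trained with Differentially Private SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the width $N$ of a ReLU network affects the number of examples needed by differentially private stochastic gradient descent (DP-SGD) when all layers are trained. Width is known to cost nothing in the random features model. We show that this does not extend to feature learning. At a fixed privacy level and in input dimension $d$, we prove three results: (i) with two layers, whatever the loss, step sizes, clipping, initialization scale and number of steps, DP-SGD needs $\Omega(\min(N^{1/2},d^{k/2}))$ examples to learn the degree-$k$ part of any target; (ii) at any depth, it needs $\Omega(\min(N^{1/4},d^{k/2}))$ examples for even $k$; and (iii) a variant which we call \emph{shared-noise SGD} follows non-private two-layer training on spherical inputs, for any fixed number of steps, with $O(d)$ examples however wide the network is. For a single ReLU neuron and two-layer networks of polynomial width, the sample complexity of DP-SGD thus lies between $\sqrt N$ and $d\sqrt N$, while that of shared-noise SGD is $O(d)$.
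\end{abstract}

\section{Introduction}

Differential privacy is the usual formal guarantee for models trained on sensitive data. In deep learning it is almost always obtained with DP-SGD \citep{abadi}, which clips the gradient of each example and adds an independent Gaussian variable to each parameter. The total amount of noise grows with the number of parameters, so privacy appears to conflict with the practice of training very wide networks. Experiments point in both directions. Small models on fixed features can beat private deep networks \citep{tramer}, and yet carefully tuned large networks perform well \citep{de}.

Theory has not decided the matter. The lower bound of \citet{bassily} grows like the square root of the number of parameters, but it concerns a worst-case convex problem whose data have that same dimension. It says nothing about enlarging the model while the task stays fixed. For that question the known results are positive: the number of parameters is harmless for generalized linear models \citep{song}, for convex losses with nearly low-dimensional gradients \citep{li}, and for random features, where \citet{bombari} prove that privacy comes for free at every sufficiently large width. These results do not address networks which learn their features. To our knowledge it has remained open whether, for such networks, a well-tuned DP-SGD must pay for width.

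We show that it must, and we identify the exponent for two-layer networks. The cost comes from giving each neuron its own noise, and it can be removed without weakening the privacy guarantee. Below, $n$ is the number of examples, $N$ the width, $d$ the input dimension and $\mu$ the privacy level. Our first two results are lower bounds.
\begin{itemize}
\item For two-layer ReLU networks, DP-SGD learns almost nothing of the degree-$k$ spherical harmonic component of the target unless $n\mu\gtrsim\min(N^{1/2},d^{k/2})$; see Theorem~\ref{thm.two}. The bound is on the test error and holds for every target and every data set. It is uniform over the loss, the parametrization, the initialization scales, the step sizes, the clipping thresholds, momentum, weight decay and the number of steps. The noise may be correlated in time.
\item For any fixed depth and even $k$, the same conclusion holds unless $n\mu\gtrsim\min(N^{1/4},d^{k/2})$; see Theorem~\ref{thm.deep}. Here the clipped gradients may even be replaced by arbitrary vectors.
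\end{itemize}
Non-private gradient descent has no such difficulty. In high dimension, its first steps move a two-layer network along only $O(d)$ of its $N(d+1)$ directions, and these directions can be written down before the data are seen.
\begin{itemize}
\item \emph{Shared-noise SGD} keeps only these directions, so that whole groups of neurons receive the same Gaussian variables. For spherical inputs and arbitrary labels, it follows non-private gradient descent for any fixed number of steps once $n\gtrsim d+d/\mu$. DP-SGD does so once $n\gtrsim d+d\sqrt N/\mu$; see Theorem~\ref{thm.shared}.
\item When the target is a single ReLU neuron and the width is polynomial in $d$, the sample complexity of DP-SGD lies between $\sqrt N/\mu$ and $d\sqrt N/\mu$; see Corollary~\ref{cor.neuron}. Widening the network can therefore multiply it by an arbitrarily large power of $d$, while shared-noise SGD keeps a sample complexity linear in $d$.
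\end{itemize}
Section~\ref{sec.notation} describes the networks and the private schemes. Sections~\ref{sec.two} and~\ref{sec.deep} contain the lower bounds, Section~\ref{sec.shared} introduces shared-noise SGD, and Section~\ref{sec.neuron} treats the single neuron. Complete proofs are given in the appendices.

\paragraph{Related works.}
The closest work is that of \citet{bombari}, whose model is linear in the trained parameters. Our results are consistent with theirs, because the components that wide DP-SGD loses are also out of reach of non-private kernel methods once the degree is large \citep{ghorbani}; see also \citet{yehudai} for a single neuron. \citet{ye} bound the privacy loss of noisy gradient descent in terms of width, depth and initialization, and obtain utility guarantees for linearized networks. Without privacy, whether a wide network learns features is a matter of scaling \citep{chizat}. Theorem~\ref{thm.two} shows that no scaling helps DP-SGD.

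The comparison of noisy gradient descent with a dynamics driven by noise alone is due to \citet{abbesandon}. Their lower bounds concern targets such as parities, which are hard at every polynomial size, whereas ours apply to targets that a narrow network learns easily. \citet{coker} show that a bounded Kullback--Leibler divergence from the prior prevents wide factorized Gaussian posteriors with odd activations from fitting data. Theorem~\ref{thm.deep} also rests on a divergence budget, for laws that need not be Gaussian or factorized.

Projecting private gradients on a subspace is an established technique, with the subspace estimated from public data \citep{zhou} or from past updates \citep{yu}. Our subspace depends only on the initialization. Its form agrees with the dimension-free dynamics derived by \citet{abbe} for sparse targets, and we justify it for arbitrary labels. Replacing one Gaussian variable per neuron by a few shared ones, without changing the mean-field limit, was done for variational inference by \citet{descours}.

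\section{Private training of ReLU networks: Notations and DP-SGD schemes}
\label{sec.notation}

\subsection{Networks and risk}

\textbf{Setting}. Let $d\ge2$ and $\mathbf S=\{x\in\R^d,\ |x|=\sqrt d\}$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\hat w=w/|w|$. The scalar product and the norm of $L^2(\mathbf S)$, for the uniform probability measure, are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a random variable $X$ we set $\|X\|_{L^p}=\E[|X|^p]^{1/p}$.

Let $\sigma(s)=\max(s,0)$, with the convention $\sigma'(0)=0$. A network with $L$ hidden layers of width $N$ is
\[
f_\theta(x)=a\cdot\sigma\big(W^L\sigma(\cdots\sigma(W^1x))\big),\qquad
\theta=(\theta^1,\dots,\theta^{L+1})=(W^1,\dots,W^L,a).
\]
The two-layer case is $L=1$, where $f_\theta(x)=\sum_{i=1}^Na_i\sigma(w_i\cdot x)$ and we call $\theta_i=(a_i,w_i)$ the $i$-th neuron. Given a target $f^*\in L^2(\mathbf S)$, the risk is
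\[
\mathcal R(\theta)=\inf_{\lambda\in\R}\|\lambda f_\theta-f^*\|^2 .
\]
Since $\sigma$ is positively homogeneous, the factor $\lambda$ absorbs every normalization of the layers. A lower bound on $\mathcal R$ thus covers the standard, neural tangent and mean-field parametrizations at once.

\medskip\noindent
\textbf{Harmonic components}. For $k\ge1$, let $V_k\subset L^2(\mathbf S)$ be the space of spherical harmonics of degree $k$ and $\Pi_k$ the orthogonal projection on it. Its dimension satisfies $(d/2)^k/k!\le D_k\le d^k$. For a unit vector $g\in V_k$, set $\cos_k(f,g)=\langle \Pi_kf,g\rangle/\|\Pi_kf\|$, with value $0$ if $\Pi_kf=0$. If $\Pi_kf^*$ is a multiple of $g$, then
\begin{equation}\label{eq.cos}
\mathcal R(\theta)\ge\big(1-\cos_k^2(f_\theta,g)\big)\|\Pi_kf^*\|^2 .
\end{equation}

\subsection{DP-SGD and its calibration}

\textbf{The scheme}. Consider a data set $(x_j,y_j)_{j\le n}$ and batches $B_1,\dots,B_T\subset\{1,\dots,n\}$. For each layer $\ell$ and each step $t\ge1$, let
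\begin{equation}\label{eq.scheme}
\begin{cases}
\ Y_t^\ell=\displaystyle\sum_{j\in B_t}g_{t,j}^\ell+Z_t^\ell,\qquad |g_{t,j}^\ell|\le1,\\[2mm]
\ \theta_t^\ell=c^\ell_{t,0}\,\theta_0^\ell+\displaystyle\sum_{s=1}^tc^\ell_{t,s}\,Y_s^\ell .
\end{cases}
\end{equation}
Here $g^\ell_{t,j}$ is the clipped gradient of example $j$ divided by the clipping threshold. The noise $Z$ is independent across parameters. For each parameter of layer $\ell$, its $T$ successive values have law $\mathcal N(0,\Sigma^\ell)$, where $\Sigma^\ell$ is invertible.

The real numbers $c^\ell_{t,s}$ are deterministic and otherwise arbitrary. They encode layerwise step sizes, clipping thresholds, momentum, weight decay and averaging of the iterates. The algorithm of \citet{abadi} has $\Sigma^\ell=z^2I_T$, where $z$ is the noise multiplier. General matrices $\Sigma^\ell$ give the correlated-noise methods of \citet{kairouz} and \citet{choquette}.

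\medskip\noindent
\textbf{Calibration}. For a sequence of vectors $v=(v_1,\dots,v_T)$, let $|v|_\ell^2=\sum_{s,t}((\Sigma^\ell)^{-1})_{st}\,v_s\cdot v_t$, and define
\begin{equation}\label{eq.R}
R=\max_\ell\ \sup\big\{|v|_\ell,\ \ |v_t|\le|B_t|\text{ for all }t\big\}.
\end{equation}
We say that the noise is \emph{calibrated at level $\mu$} if $\E[R^2]\le2n^2\mu^2$. This is all that the lower bounds use about privacy, and both usual accounting methods imply it.

With fixed batches, one obtains $\mu$-Gaussian differential privacy ($\mu$-GDP) in the sense of \citet{dong}: neighbouring data sets are at least as hard to tell apart as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. The accounting requires $|v|_\ell\le\mu$ whenever there is an example $j$ with $|v_t|\le\one_{j\in B_t}$ for all $t$. Every sequence in \eqref{eq.R} is a sum of $n$ such sequences, so $R\le n\mu$.

With Poisson sampling at rate $q\ge1/n$ and $\Sigma^\ell=z^2I_T$, we have $\E[R^2]\le2Tq^2n^2/z^2$. The level is then $\mu=q\sqrt T/z$. The choice of $z$ made by \citet{abadi} for $(\varepsilon,\delta)$-privacy gives $\mu=O(\varepsilon/\sqrt{\log(1/\delta)})$.

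\section{Lower bound for two-layer networks}
\label{sec.two}

\textbf{Assumptions and notations}. We work under the following conditions.
\begin{enumerate}
\item[\textbf{A1}.] The initialization, the noise, and the pair formed by the data and the batches are independent. The entries of $\theta_0$ are independent, and identically distributed within each layer. They are centered Gaussian, with any variance, in the hidden layers. In the output layer, $\|a_{0,i}\|_{L^p}\le K_0\sqrt p\,\|a_{0,i}\|_{L^2}<+\infty$ for all $p\ge2$.
\item[\textbf{A2}.] Each $g^\ell_{t,j}$ is a measurable function of the data, the batches, $\theta_0$ and $Y_1,\dots,Y_{t-1}$. The noise is calibrated at level $\mu$.
\item[\textbf{A3}.] Each $g^\ell_{t,j}$ is a scalar multiple of $\nabla_{\theta^\ell}f_{\theta_{t-1}}(x_j)$.
\end{enumerate}
Gaussian, centered uniform, Rademacher and constant output weights satisfy \textbf{A1} with an absolute constant $K_0$. By the chain rule, \textbf{A3} holds for every loss, with global or layerwise clipping. Nothing is assumed about the law of the data.

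Let $L=1$. In each layer, split $\theta^\ell_t$ into its \emph{free part} $c^\ell_{t,0}\theta_0^\ell+\sum_sc^\ell_{t,s}Z_s^\ell$ and the remainder, which collects the gradients. Let $s_t^\ell$ be the $L^2$ norm of one entry of the free part. After each layer is divided by $s_t^\ell$, the $i$-th neuron becomes
\begin{equation}\label{eq.split}
X_{t,i}+\Delta_{t,i},\qquad X_{t,i}=(A_{t,i},G_{t,i})\in\R\times\R^d,
\end{equation}
where $X_{t,i}$ comes from the free part and $\Delta_{t,i}$ from the gradients. For fixed $t$, the $X_{t,i}$ are i.i.d., $G_{t,i}\sim\mathcal N(0,I_d)$ is independent of $A_{t,i}$, $\E[A_{t,i}^2]=1$ and $\|A_{t,i}\|_{L^p}\le(K_0+1)\sqrt p$. If $s_t^\ell=0$, the layer vanishes. We then take independent standard Gaussian variables for its part of $X_{t,i}$, and $0$ for its part of $\Delta_{t,i}$.

The gradients can move the whole network by a distance of order $R$. The next result shows that they cannot concentrate this displacement on a few neurons.

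\begin{lemma}[Uniform bound on the displacement of a neuron]\label{lem.drift}
Assume {\rm\textbf{A1}--\textbf{A3}} and $L=1$, and condition on the data and the batches. There exist $c_0\in(0,1]$ and $C>0$, depending only on $K_0$, such that if $R\le c_0\sqrt N$, then for all $t\le T$, $i\le N$ and $p\ge2$,
\[
\|\Delta_{t,i}\|_{L^p}\le C\sqrt p\,R/\sqrt N .
\]
\end{lemma}

\noindent
\textbf{Lower bound on the risk}. We can now state our main theorem.

\begin{theorem}\label{thm.two}
Assume {\rm\textbf{A1}--\textbf{A3}} and $L=1$. Let $k\ge1$. There exists $C>0$, depending only on $k$ and $K_0$, such that for every $f^*\in L^2(\mathbf S)$,
\[
\E[\mathcal R(\theta_T)]\ \ge\ \Big(1-C\,\frac{1+n^2\mu^2}{\min(N,d^k)}\Big)\,\|\Pi_kf^*\|^2 .
\]
\end{theorem}

Theorem~\ref{thm.two} and Lemma~\ref{lem.drift} are proved in Appendix~\ref{app.two}. The argument has three steps. In Section~\ref{app.local}, we show that a Gaussian neuron stays nearly orthogonal to any given element of $V_k$ after a displacement of order one, even if the displacement depends on the neuron. With Lemma~\ref{lem.drift}, this bounds the numerator of $\cos_k$. In Section~\ref{app.end}, we bound the denominator from below: a leave-one-out argument shows that training cannot cancel the random function created by the free parts. This step is what excludes small initializations and small step sizes as a way out. Finally, Lemma~\ref{lem.drift} is proved in Section~\ref{app.drift} by a recursion on moments. It involves no union bound over time, and so $T$ does not appear in the result.

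The theorem holds even if the data reveal $f^*$ entirely. What it limits is the set of functions that DP-SGD can reach.

\section{Lower bound for deep networks}
\label{sec.deep}

The proof of Lemma~\ref{lem.drift} uses the explicit gradient of a two-layer network. At larger depth we use only the norm of the updates, and \textbf{A3} is no longer needed.

\begin{theorem}\label{thm.deep}
Assume {\rm\textbf{A1}} and {\rm\textbf{A2}}, with centered Gaussian initial output weights. Let $L\ge1$ and let $k\ge2$ be even. There exists $C>0$, depending only on $k$ and $L$, such that for every $f^*\in L^2(\mathbf S)$,
\[
\E[\mathcal R(\theta_T)]\ \ge\ \Big(1-C\,\frac{1+n^2\mu^2}{\min(\sqrt N,d^k)}\Big)\,\|\Pi_kf^*\|^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app.deep}. We first show that, for a network with independent Gaussian weights, $\cos_k^2$ has an exponential tail at scale $1/\min(\sqrt N,d^k)$. We then show that the law of the trained network is within Kullback--Leibler divergence $O(R^2)$ of such a Gaussian law. Because \textbf{A3} is dropped, the theorem also covers every preconditioning or data augmentation applied before clipping.

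\section{The \emph{shared-noise} SGD algorithm}
\label{sec.shared}

We return to $L=1$ and use the mean-field scaling $f^N_\theta=f_\theta/N$, with the norm $\|\theta\|_N^2=\frac1N\sum_i|\theta_i|^2$. Let $\mathfrak L(\cdot,y)$ be a loss and $\mathfrak L'$ its derivative in the first variable. We assume the following.
\begin{enumerate}
\item[\textbf{A4}.] The pairs $(x_j,y_j)$ are i.i.d. and $x_j$ is uniform on $\mathbf S$. For all $y$, the function $\mathfrak L'(\cdot,y)$ is bounded by $1$ and $1$-Lipschitz.
\item[\textbf{A5}.] The initial neurons are i.i.d. and independent of the data, with $w_{0,i}\sim\mathcal N(0,\frac2dI_d)$ independent of $a_{0,i}\in[-1,1]$.
\end{enumerate}
The law of the label given the input is arbitrary, and the logistic and Huber losses are allowed. For the norm $\|\cdot\|_N$, the gradient of the loss on one example has components
\[
\mathsf g(\theta;x,y)_i=\mathfrak L'(f^N_\theta(x),y)\,\big(\sigma(w_i\cdot x),\ a_i\one_{w_i\cdot x>0}\,x\big).
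\]

\noindent
\textbf{Idealized gradient descent}. Let $\mathsf F(\theta)=\E[\mathsf g(\theta;x,y)]$ and $\eta\in(0,1]$. The benchmark uses infinitely many examples and has no privacy constraint:
\begin{equation}\label{eq.ideal}
\theta^\id_{t+1}=\theta^\id_t-\eta\,\mathsf F(\theta_t^\id),\qquad\theta^\id_0=\theta_0 .
\end{equation}

\noindent
\textbf{Private schemes}. Let $S\subset(\R^{d+1})^N$ be a subspace which depends only on $\theta_0$, and let $\mathsf P$ be the orthogonal projection on $S$. Take $T\le n$ disjoint batches of size $b=\lfloor n/T\rfloor$. Set $\Lambda=2^{T+2}\sqrt d$ and $\mathrm{clip}(v)=v/\max(1,\|v\|_N/\Lambda)$. We consider
\begin{equation}\label{eq.private}
\theta_{t+1}=\theta_t-\frac\eta b\Big[\sum_{j\in B_{t+1}}\mathrm{clip}\big(\mathsf P\,\mathsf g(\theta_t;x_j,y_j)\big)+\frac{2\Lambda}{\mu}\,\mathsf Z_{t+1}\Big],
\end{equation}
where the $\mathsf Z_t$ are independent standard Gaussian vectors of the Euclidean space $(S,\|\cdot\|_N)$. When $S$ is the whole space, \eqref{eq.private} is DP-SGD. It is then of the form \eqref{eq.scheme} with $R^2=Tb^2\mu^2/4\le n^2\mu^2$.

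To define the new scheme, partition the support of $a_{0,i}$ into $m$ measurable sets $I_1,\dots,I_m$ of diameter at most $h$. Let $p(i)$ be the index such that $a_{0,i}\in I_{p(i)}$. \emph{Shared-noise SGD} is \eqref{eq.private} with
\begin{equation}\label{eq.S}
S=\Big\{\big(\alpha_{p(i)},\ v_{p(i)}+s_{p(i)}\,w_{0,i}\big)_{i\le N},\quad(\alpha_p,v_p,s_p)\in\R\times\R^d\times\R\text{ for }p\le m\Big\}.
\end{equation}
All neurons of a group thus share the same $d+2$ Gaussian variables. One can always take $h=2/m$, and for output weights $\pm1$ one can take $m=2$ and $h=0$. Applying $\mathsf P$ amounts to computing a mean and a regression coefficient in each group, which takes $O(Nd)$ operations.

\begin{theorem}\label{thm.shared}
Both schemes are $\mu$-GDP for the replacement of one example. Assume {\rm\textbf{A4}} and {\rm\textbf{A5}}, and let $\mathcal E=\E[\min(1,\max_{t\le T}\|\theta_t-\theta^\id_t\|_N)]$. There exists $C_T>0$, depending only on $T$, such that
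\begin{align*}
\mathcal E&\le C_T\Big(\frac1{\sqrt d}+\sqrt{\frac dn}+\frac{d\sqrt N}{n\mu}\Big)&&\text{for DP-SGD},\\
\mathcal E&\le C_T\Big(h+\frac1{\sqrt N}+\frac1{\sqrt d}+\sqrt{\frac dn}+\frac{d\sqrt m}{n\mu}\Big)&&\text{for shared-noise SGD}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app.shared}. Its main step is a Hermite expansion, which shows that the population gradient of a neuron $(a,v+sw_0)$ is again of this form up to an error $O(d^{-1/2})$, whatever the labels. Note that the second bound decreases with the width. Both bounds transfer to the predictors, because
\begin{equation}\label{eq.flip}
\|f^N_\theta-f^N_{\theta'}\|\le\frac1N\sum_{i=1}^N\big(|a_i-a_i'||w_i|+|a_i'||w_i-w_i'|\big)\le(\|\theta\|_N+\|\theta'\|_N)\,\|\theta-\theta'\|_N .
\end{equation}

\section{Learning a single neuron}
\label{sec.neuron}

We now compare the schemes on one task. Let $|u|=1$ and $f^*(x)=\sigma(u\cdot x)$. The inputs $x_j$ are i.i.d. uniform on $\mathbf S$, and $y_j=f^*(x_j)$.

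\begin{corollary}\label{cor.neuron}
Let $L=1$ and let $k\ge2$ be even. There exists $\alpha_k>0$ such that, for every $\alpha\in(0,\alpha_k]$, there are constants $c,C>0$ depending only on $k$, $\alpha$ and $K_0$ for which the following holds whenever $d\ge C$, $N\ge C$ and $\mu\le1$.
\begin{enumerate}
\item If $N\le d^k$ and $n\le c\sqrt N/\mu$, every scheme satisfying {\rm\textbf{A1}--\textbf{A3}} has $\E[\mathcal R(\theta_T)]>\alpha$.
\item If $n\ge Cd\sqrt N/\mu$, DP-SGD achieves $\E[\mathcal R(\theta_T)]\le\alpha$.
\item If $n\ge Cd/\mu$, shared-noise SGD achieves $\E[\mathcal R(\theta_T)]\le\alpha$. So does SGD without noise if $n\ge Cd$.
\end{enumerate}
Items 2 and 3 use the same loss, initialization, step size and number of steps, none of which depends on $u$. The output scale $\lambda$ is computed from $\theta_T$ alone.
\end{corollary}

The proof is in Appendix~\ref{app.neuron}. Take $\mu=1$. At a large constant width, DP-SGD learns the neuron from $O(d)$ examples. At width $N=d^k$, its sample complexity lies between $cd^{k/2}$ and $Cd^{k/2+1}$. Since $k$ is arbitrary, the exponent $1/2$ of the width can be improved in neither Item~1 nor Item~2. Non-private SGD and shared-noise SGD need $O(d)$ examples at both widths. At any fixed depth, Theorem~\ref{thm.deep} gives in the same way the necessary condition $n\ge cN^{1/4}/\mu$ for $N\le d^{2k}$.

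\section{Conclusion}

For networks that must learn their features, width is not free under DP-SGD. With two layers the sample complexity grows like $\sqrt N$ for every tuning of the algorithm, and at any fixed depth it grows at least like $N^{1/4}$, until it reaches $d^{k/2}$. Correlating the noise in time does not remove this cost. Sharing it between neurons does, in the setting of Theorem~\ref{thm.shared}.

Some questions are left open. We do not know whether the exponent $1/4$ of Theorem~\ref{thm.deep} becomes $1/2$ under \textbf{A3}, and a factor $d$ separates Items~1 and~2 of Corollary~\ref{cor.neuron}. Our lower bounds concern randomly initialized networks without biases, and updates that are linear in the noisy gradients. They do not cover Adam, pruning, or the fine-tuning of pretrained models. It would also be useful to extend shared-noise SGD to anisotropic inputs and long training times.

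\clearpage
\appendix

\section{Proof of Theorem \ref{thm.two}}
\label{app.two}

In this section we assume \textbf{A1}--\textbf{A3} and $L=1$. We condition on the data and the batches, so that $R$ is deterministic. Unless stated otherwise, $C$ depends only on $k$ and $K_0$, and its value may change from line to line. We will prove that for every unit vector $g\in V_k$,
\begin{equation}\label{eq.goal}
\E[\cos_k^2(f_{\theta_T},g)]\le C(1+R^2)\Big(\frac1N+\frac1{D_k}\Big).
\end{equation}
The theorem follows by averaging over $R$ and using \eqref{eq.cos}. Inequality \eqref{eq.goal} is trivial if $d<16k$ or $R>c_0\sqrt N$, so we exclude these cases.

\subsection{Spherical harmonics}
\label{app.harm}

We recall some classical facts; see \citet[Chapter 2]{atkinson}. For $g\in V_k$, let $p_g$ be the homogeneous harmonic polynomial of degree $k$ with $p_g(e)=g(\sqrt d\,e)$ for $|e|=1$. For each unit vector $e$ there is a unit vector $\zeta(e)\in V_k$ such that
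\[
\langle\zeta(e),g\rangle=p_g(e)/\sqrt{D_k}\quad\text{for all }g\in V_k,\qquad\langle\zeta(e),\zeta(e')\rangle=Q_k(e\cdot e').
\]
Here $Q_k$ is a polynomial of degree $k$ with positive leading coefficient, and $|Q_k|\le Q_k(1)=1$ on $[-1,1]$. The integral operator with kernel $Q_k(\hat x\cdot\hat x')$ is $\Pi_k/D_k$. By the Funk--Hecke formula, every kernel depending only on $\hat x\cdot\hat x'$ acts on $V_k$ as a scalar, and $\Pi_k[x\mapsto\sigma(w\cdot x)]=\lambda_k|w|\zeta(\hat w)$ for a number $\lambda_k$ independent of $w$.

Define
\[
\Phi(a,w)=a|w|\zeta(\hat w)/\sqrt d\ \in V_k,\qquad\Phi(a,0)=0,
\]
and let $X=(A,G)$ have the law of $X_{T,i}$ in \eqref{eq.split}. Since $A$, $|G|$ and $\hat G$ are independent,
\begin{equation}\label{eq.Phi}
\E[\Phi(X)]=0,\quad\E[\|\Phi(X)\|^2]=1,\quad\E[\|\Phi(X)\|^4]\le C,\quad\E[\langle\Phi(X),g\rangle^2]=\|g\|^2/D_k .
\end{equation}

\subsection{Effect of the displacement of one neuron}
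\label{app.local}

\begin{lemma}\label{lem.local}
Set $\omega(\Delta)=|\Delta|(1+|\Delta|)^{k+1}$. There exist measurable functions $M_g(X)$ of $(g,X)$ and $M(X)$ of $X$ such that a.s., for all $g\in V_k$ and all $\Delta\in\R^{d+1}$,
\begin{align}
|\langle\Phi(X+\Delta)-\Phi(X),g\rangle|&\le M_g(X)\,\omega(\Delta),&\|M_g(X)\|_{L^4}&\le C\|g\|/\sqrt{D_k},\label{eq.loc1}\\
|\langle\Phi(X+\Delta)-\Phi(X),\Phi(X)\rangle|&\le M(X)\,\omega(\Delta),&\|M(X)\|_{L^4}&\le C.\label{eq.loc2}
\end{align}
\end{lemma}

\begin{proof}
We have $\langle\Phi(a,w),g\rangle=a\varphi(w)/\sqrt{dD_k}$, where $\varphi(w)=|w|^{1-k}p_g(w)$. Let $P_g=\sum_{j=0}^k|\nabla^jp_g(G)|$. If $q$ is a homogeneous harmonic polynomial, Gaussian integration by parts gives $\E[|\nabla q(G)|^2]=\deg(q)\,\E[q(G)^2]$. The partial derivatives of $q$ are again homogeneous and harmonic, so
\[
\E[|\nabla^jp_g(G)|^2]\le k!\,\E[p_g(G)^2]=k!\,\|g\|^2\,\E[|G|^{2k}]\le Cd^k\|g\|^2 .
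\]
On Gaussian polynomials of bounded degree, all $L^p$ norms with $1\le p<+\infty$ are equivalent, with constants independent of the dimension \citep[Chapters 5 and 6]{janson}. Applying this to $|\nabla^jp_g(G)|^2$, we get $\|P_g\|_{L^8}\le Cd^{k/2}\|g\|$.

Assume first that $|\Delta|\le|G|/2$. For $|w-G|\le|\Delta|$ we have $|w|\ge|G|/2$, and Taylor's formula bounds both $|p_g(w)|$ and $|\nabla p_g(w)|$ by $P_g(1+|\Delta|)^k$. Therefore
\[
|\varphi(w)|+|\nabla\varphi(w)|\le C(|G|^{1-k}+|G|^{-k})P_g(1+|\Delta|)^k .
\]
The left-hand side of \eqref{eq.loc1} is at most this bound multiplied by $(1+|A|)|\Delta|/\sqrt{dD_k}$.

If $|\Delta|>|G|/2$, we use $\|\Phi(a,w)\|=|a||w|/\sqrt d$ and $1\le(2|\Delta|/|G|)^k$ to write
\[
\|\Phi(X+\Delta)\|+\|\Phi(X)\|\le2(1+|A|)\Big(1+\frac{|G|}{\sqrt d}\Big)(1+|\Delta|)^2\Big(\frac{2|\Delta|}{|G|}\Big)^k .
\]
In both cases, the first inequality in \eqref{eq.loc1} holds with
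\[
M_g(X)=C(1+|A|)\Big[\frac{(|G|^{1-k}+|G|^{-k})P_g}{\sqrt{dD_k}}+\Big(1+\frac{|G|}{\sqrt d}\Big)\frac{\|g\|}{|G|^k}\Big].
\]
Since $d\ge16k$, we have $\||G|^{-j}\|_{L^8}\le Cd^{-j/2}$ for $0\le j\le k$. The moment bound follows from the Cauchy--Schwarz inequality and $D_k\le d^k$.

For \eqref{eq.loc2}, Markov's inequality for polynomials gives $|Q_k'|\le k^2$ on $[-1,1]$. Hence
\[
\|\zeta(e)-\zeta(e')\|^2=2\big(1-Q_k(e\cdot e')\big)\le k^2|e-e'|^2,
\]
and $w\mapsto|w|\zeta(\hat w)$ is $(2k+1)$-Lipschitz. We may thus take $M(X)=C(1+|A|)^2(1+|G|/\sqrt d)^2$.
\end{proof}

\subsection{End of the proof of Theorem \ref{thm.two}}
\label{app.end}

We drop the index $T$ in \eqref{eq.split} and set
\[
F=\sum_{i=1}^N\Phi(X_i+\Delta_i),\qquad F_0=\sum_{i=1}^N\Phi(X_i),\qquad F_0^{i}=F_0-\Phi(X_i).
\]
The function $\Pi_kf_{\theta_T}$ is a deterministic multiple of $F$. If the multiple is zero, there is nothing to prove. Otherwise $\cos_k^2(f_{\theta_T},g)=\langle F,g\rangle^2/\|F\|^2$. By Lemma~\ref{lem.drift}, $\|\omega(\Delta_i)\|_{L^4}\le CR/\sqrt N$.

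\medskip\noindent
\textbf{The numerator}. By \eqref{eq.Phi}, \eqref{eq.loc1} and H\"older's inequality,
\begin{equation}\label{eq.num}
\|\langle F,g\rangle\|_{L^2}\le\sqrt{\frac N{D_k}}+N\cdot\frac C{\sqrt{D_k}}\cdot\frac R{\sqrt N}\le C(1+R)\sqrt{\frac N{D_k}} .
\end{equation}

\noindent
\textbf{The denominator}. We have $\|F_0\|^2=\sum_i\|\Phi(X_i)\|^2+2\sum_{i<j}\langle\Phi(X_i),\Phi(X_j)\rangle$. By \eqref{eq.Phi}, the terms of these sums are uncorrelated, and
\begin{equation}\label{eq.F0}
\E[\|F_0\|^2]=N,\qquad\mathrm{Var}(\|F_0\|^2)\le CN+2N^2/D_k .
\end{equation}
The same computation gives $\E[\|F_0^i\|^4]\le CN^2$. As $F_0^i$ is independent of $X_i$, we may apply the moment bound in \eqref{eq.loc1} conditionally on $F_0^i$. This gives $\|M_{F_0^i}(X_i)\|_{L^4}\le C\sqrt{N/D_k}$.

In the $i$-th term of $\langle F-F_0,F_0\rangle$, write $F_0=F_0^i+\Phi(X_i)$. Lemma~\ref{lem.local} holds for all displacements simultaneously, so the dependence of $\Delta_i$ on the other variables plays no role. We obtain
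\begin{equation}\label{eq.cross}
\|\langle F-F_0,F_0\rangle\|_{L^2}\le N\cdot C\Big(\sqrt{\frac N{D_k}}+1\Big)\cdot\frac R{\sqrt N}=CNR\Big(\frac1{\sqrt{D_k}}+\frac1{\sqrt N}\Big).
\end{equation}
Let $\Omega$ be the event on which $|\|F_0\|^2-N|\le N/4$ and $|\langle F-F_0,F_0\rangle|\le N/4$. By \eqref{eq.F0}, \eqref{eq.cross} and Chebyshev's inequality, $\Prob(\Omega^c)\le C(1+R^2)(1/N+1/D_k)$. On $\Omega$, we have $\|F\|^2\ge\langle F,F_0\rangle^2/\|F_0\|^2\ge N/5$. Thus
\[
\E[\cos_k^2(f_{\theta_T},g)]\le\frac5N\,\E[\langle F,g\rangle^2]+\Prob(\Omega^c).
\]
Together with \eqref{eq.num}, this proves \eqref{eq.goal} and Theorem~\ref{thm.two}.\hfill$\square$

\subsection{Proof of Lemma \ref{lem.drift}}
\label{app.drift}

In this proof, constants depend only on $K_0$. Fix a layer and a time $t$, and let $c=(c^\ell_{t,s})_{1\le s\le T}$, with $c_s=0$ for $s>t$. Set $v_s=\mathrm{sign}(c_s)|B_s|$. The Cauchy--Schwarz inequality and \eqref{eq.R} give
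\[
\sum_s|c_s||B_s|=c\cdot v\le(c^\top\Sigma^\ell c)^{1/2}\,|v|_\ell\le s_t^\ell R .
\]
Hence the part of $\Delta_t=(\Delta_{t,i})_{i\le N}$ which belongs to layer $\ell$ can be written
\begin{equation}\label{eq.comb}
\sum_{s\le t}\sum_{j\in B_s}\lambda_{s,j}\,g^\ell_{s,j},\qquad\text{with deterministic weights such that }\sum_{s,j}|\lambda_{s,j}|\le R.
\end{equation}
In particular, $\sum_i|\Delta_{t,i}|^2\le2R^2$ a.s.

We next bound the share of one neuron in a gradient computed at $\theta_t$. Fix $j\in B_{t+1}$ with $x_j\neq0$, since otherwise the gradient vanishes. Write $(\tilde a_i,\tilde w_i)=X_{t,i}+\Delta_{t,i}$ and $z_i=\tilde w_i\cdot\hat x_j$. By \textbf{A3} and $|g^\ell_{t+1,j}|\le1$, the $i$-th row of $g^1_{t+1,j}$ and the $i$-th entry of $g^2_{t+1,j}$ have norms at most
\begin{equation}\label{eq.share}
\frac{|\tilde a_i|}{(\sum_l\tilde a_l^2\one_{z_l>0})^{1/2}}\qquad\text{and}\qquad\frac{|z_i|}{(\sum_l\sigma(z_l)^2)^{1/2}}
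\end{equation}
respectively, whenever the denominators are positive. This remains true if a layer vanishes, because the gradients which involve it are then zero.

Call an index $l$ \emph{active} if $|A_{t,l}|\ge1/2$ and $G_{t,l}\cdot\hat x_j\ge1/2$. These events are independent. By the Paley--Zygmund inequality, each has probability at least some $p_0>0$. Let $E$ be the event that at least $p_0N/2$ indices are active. Chernoff's bound gives $\Prob(E^c)\le e^{-p_0N/8}$.

At most $32R^2$ indices satisfy $|\Delta_{t,l}|>1/4$, and $32R^2\le p_0N/4$ if $c_0$ is small. On $E$, at least $p_0N/4$ indices therefore satisfy both $|\tilde a_l|\ge1/4$ and $z_l\ge1/4$, so both sums in \eqref{eq.share} are at least $p_0N/64$. Outside $E$, we bound each share by $1$. Each share is thus at most
\[
\frac8{\sqrt{p_0N}}\big(|A_{t,i}|+|G_{t,i}\cdot\hat x_j|+|\Delta_{t,i}|\big)+\one_{E^c}.
\]
Let $u_t=\max_{s\le t,\,i\le N}\|\Delta_{s,i}\|_{L^p}$. Since $e^{-p_0N/(8p)}\le\sqrt{8p/(p_0N)}$, the last display has $L^p$ norm at most $C(\sqrt p+u_t)/\sqrt N$. Minkowski's inequality in \eqref{eq.comb} then gives
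\[
u_{t+1}\le C_1\frac R{\sqrt N}(\sqrt p+u_t),\qquad u_0=0,
\]
where $C_1$ does not depend on $p$. If $C_1c_0\le1/2$, induction yields $u_t\le2C_1\sqrt p\,R/\sqrt N$ for all $t$.\hfill$\square$

\section{Proof of Theorem \ref{thm.deep}}
\label{app.deep}

In this section $k\ge2$ is even, constants depend only on $k$ and $L$, and $D=\min(\sqrt N,D_k)$. We may assume that $D$ exceeds a large constant, since the theorem is otherwise trivial.

\subsection{Features of a Gaussian network}

Let $W=(W^1,\dots,W^L)$ have i.i.d. $\mathcal N(0,1)$ entries. Set $h^0(x)=\hat x$,
\[
h^\ell=\sqrt{2/N}\,\sigma(W^\ell h^{\ell-1}),\qquad K^\ell(x,x')=h^\ell(x)\cdot h^\ell(x').
\]
Define $H:\R^N\to V_k$ by $Ha=\Pi_k(a\cdot h^L)$. Identifying kernels with integral operators, we have $HH^*=\Pi_kK^L\Pi_k$.

For standard Gaussian variables $\xi,\xi'$ with correlation $\rho$, recall the arc-cosine kernel
\[
\kappa(\rho)=2\E[\sigma(\xi)\sigma(\xi')]=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}\pi .
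\]
It satisfies $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$ and $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$. Its Taylor coefficients are therefore nonnegative, and those of order $1$ and of even order are positive. The same holds for the $\ell$-fold composition $\kappa_\ell$, and $\kappa_\ell(1)=1$.

\begin{lemma}\label{lem.trace}
If $K(x,x')=\sum_j\beta_j(\hat x\cdot\hat x')^j$ with summable coefficients $\beta_j\ge0$, then $\mathrm{tr}(\Pi_kK)\ge2^{1-k}\beta_k$.
\end{lemma}
\begin{proof}
Each kernel $(\hat x\cdot\hat x')^j$ is positive semidefinite, so it suffices to consider the term $j=k$. Expand $\rho^k$ in the basis $Q_0,\dots,Q_k$. By Section~\ref{app.harm}, the trace on $V_k$ is the coefficient of $Q_k$, which is the inverse of the leading coefficient of $Q_k$. By Chebyshev's extremal property, this leading coefficient is at most $2^{k-1}$.
\end{proof}

The first bound in the next lemma is a standard concentration estimate; see \citet{daniely}. We include its short proof.

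\begin{lemma}\label{lem.kernel}
For all $\ell\le L$ and $x,x'\in\mathbf S$, we have $\|K^\ell(x,x')-\kappa_\ell(\hat x\cdot\hat x')\|_{L^2}\le C/\sqrt N$. Moreover, $\E[\|H\|_\HS^4]\le C$, and $\E[\|H\|^2_\HS]\ge c$ for $N\ge C$.
\end{lemma}
\begin{proof}
Let $e_\ell$ be the supremum over $x,x'$ of the first quantity, so that $e_0=0$. Set $s=|h^{\ell-1}(x)||h^{\ell-1}(x')|$ and $r=K^{\ell-1}(x,x')$. Given the previous layers, $K^\ell(x,x')$ is an average of $N$ i.i.d. terms with mean $s\kappa(r/s)$ and second moment at most $6s^2$. On the convex cone $|r|\le s$, both partial derivatives of $s\kappa(r/s)$ lie in $[0,1]$. Also, $s$ lies between $K^{\ell-1}(x,x)$ and $K^{\ell-1}(x',x')$. It follows that
\[
e_\ell\le3e_{\ell-1}+\sqrt{6/N}\,(1+2e_{\ell-1}),
\]
which proves the first bound. The second follows from $\|H\|_\HS^2\le\mathrm{tr}(K^L)$.

For the third, write $h^L(x)=\psi(W^1\hat x)$, where the random map $\psi$ is independent of $W^1$. Expanding $\psi$ in the Hermite polynomials of $\R^N$ gives
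\[
\E[K^L(x,x')]=\sum_j\beta_{j,N}(\hat x\cdot\hat x')^j .
\]
The $\beta_{j,N}$ are nonnegative, sum to one, and do not depend on $d$. By the first bound, this generating function converges pointwise to $\kappa_L$ as $N\to+\infty$. By the continuity theorem for generating functions, $\beta_{k,N}$ converges to the $k$-th coefficient of $\kappa_L$, which is positive. We conclude with Lemma~\ref{lem.trace}.
\end{proof}

\subsection{Exponential moment for a Gaussian network}

\begin{proposition}\label{prop.exp}
If all entries of $\theta$ are i.i.d. $\mathcal N(0,1)$ and $g\in V_k$ is a unit vector, then $\E[\exp(cD\cos_k^2(f_\theta,g))]\le C$.
\end{proposition}
\begin{proof}
The kernel $\kappa_L(\hat x\cdot\hat x')$ is positive semidefinite, has trace one, and acts on $V_k$ as a scalar. This scalar is thus at most $1/D_k$, and
\[
\|H\|_\op^2\le1/D_k+\|K^L-\kappa_L\|_\HS .
\]
By Lemma~\ref{lem.kernel} and the Paley--Zygmund inequality, $\|H\|_\HS\ge c_1$ with probability at least $p_1$, for some constants $c_1,p_1>0$. Recall also that $\E[\|W^\ell\|_\op]\le2\sqrt N$ for $\ell\ge2$. By Markov's inequality, there is therefore a set $\mathcal G$ of hidden weights, of probability at least $p_1/2$, on which
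\[
\|H\|_\HS\ge c_1,\qquad\|H\|_\op\le C/\sqrt D,\qquad\|h^1\|\le C,\qquad\|W^\ell\|_\op\le C\sqrt N\ \ (2\le\ell\le L).
\]
Here $\|h\|$ is the norm of $L^2(\mathbf S;\R^N)$.

Let $W\in\mathcal G$ and $|\tilde W-W|\le\sqrt D$. Then $\|\tilde h^1-h^1\|\le\sqrt{2D/N}$, and for $\ell\ge2$,
\[
\|\tilde h^\ell-h^\ell\|\le\sqrt{2/N}\,\big(\|\tilde W^\ell\|_\op\|\tilde h^{\ell-1}-h^{\ell-1}\|+\sqrt D\,\|h^{\ell-1}\|\big).
\]
By induction and $N\ge D^2$, we get $\|\tilde H-H\|_\HS\le\|\tilde h^L-h^L\|\le C\sqrt{D/N}\le C/\sqrt D$.

The standard Gaussian measure satisfies $\Prob(\mathrm{dist}(W,\mathcal G)\ge r)\le e^{-r^2/4}/\Prob(\mathcal G)$ for all $r>0$ \citep{maurey}. As $D$ is large, we deduce that with probability at least $1-Ce^{-D/4}$,
\begin{equation}\label{eq.H}
\|H\|_\HS\ge c_1/2\qquad\text{and}\qquad\|H\|_\op\le C/\sqrt D .
\end{equation}
Condition on hidden weights satisfying \eqref{eq.H}. Then $\langle Ha,g\rangle$ is centered Gaussian with variance at most $C/D$. The map $a\mapsto\|Ha\|$ is $(C/\sqrt D)$-Lipschitz, and its second moment is at least $c_1^2/4$. By Gaussian concentration, $\|Ha\|\ge c_1/4$ with probability at least $1-e^{-cD}$.

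Since $\cos_k(f_\theta,g)=\langle Ha,g\rangle/\|Ha\|$, we obtain $\Prob(\cos^2_k(f_\theta,g)\ge s)\le Ce^{-cDs}$ for all $s\in[0,1]$. Integrating this tail proves the proposition, with a smaller constant $c$.
\end{proof}

\subsection{Change of measure and end of the proof of Theorem \ref{thm.deep}}

Condition on the data and the batches. Let $\mathbf Q$ be the law of $(\theta_0,Y_1,\dots,Y_T)$, and let $\mathbf Q_0$ be its law when all $g^\ell_{t,j}$ are replaced by $0$. Write $v_t^\ell=\sum_{j\in B_t}g^\ell_{t,j}$ and $\Sigma^\ell=M_\ell M_\ell^\top$, with $M_\ell$ lower triangular.

The sequence $M_\ell^{-1}Y^\ell$ is the sum of $M_\ell^{-1}v^\ell$ and of i.i.d. standard Gaussian noise. By \textbf{A2}, the $t$-th term of $M_\ell^{-1}v^\ell$ is a function of $\theta_0$ and $Y_1,\dots,Y_{t-1}$. The chain rule for the Kullback--Leibler divergence and \eqref{eq.R} give
\[
\mathrm{KL}(\mathbf Q\,|\,\mathbf Q_0)=\frac12\sum_{\ell=1}^{L+1}\E_{\mathbf Q}\big[|v^\ell|_\ell^2\big]\le\frac{L+1}2R^2 .
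\]
Under both laws, $\theta_T$ is the same linear function of $(\theta_0,Y_1,\dots,Y_T)$. Under $\mathbf Q_0$, its entries are independent centered Gaussian variables whose variance depends only on the layer. If one of these variances is zero, then $f_{\theta_T}=0$ under both laws and there is nothing to prove. Otherwise Proposition~\ref{prop.exp} applies under $\mathbf Q_0$, because $\cos_k$ is unchanged when a layer is multiplied by a positive number.

The Donsker--Varadhan inequality $\E_{\mathbf Q}[U]\le\mathrm{KL}(\mathbf Q\,|\,\mathbf Q_0)+\log\E_{\mathbf Q_0}[e^U]$, with $U=cD\cos_k^2(f_{\theta_T},g)$, now yields
\[
\E_{\mathbf Q}[\cos_k^2(f_{\theta_T},g)]\le C(1+R^2)/D .
\]
It remains to average over $R$ and to use \eqref{eq.cos}.\hfill$\square$

\section{Proof of Theorem \ref{thm.shared}}
\label{app.shared}

We start with privacy. The subspace $S$ does not depend on the data. Given the previous iterates, replacing one example affects a single step of \eqref{eq.private}. It changes the clipped sum at that step by an element of $S$ of norm at most $2\Lambda$. This step is a Gaussian mechanism which is $\mu$-GDP, and the later steps are post-processing \citep{dong}.

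In the rest of this section we assume \textbf{A4} and \textbf{A5}.

\subsection{Stability of the idealized dynamics}

For measurable $r:\mathbf S\to[-1,1]$ and a neuron $\vartheta=(a,w)$, set
\[
\Gamma_r(w)=\E[r(x)\one_{w\cdot x>0}\,x],\qquad\Psi_r(\vartheta)=\big(w\cdot\Gamma_r(w),\ a\,\Gamma_r(w)\big).
\]
Then $\mathsf F(\theta)_i=\Psi_{r_\theta}(\theta_i)$, where $r_\theta(x)=\E[\mathfrak L'(f^N_\theta(x),y)\,|\,x]$.

\begin{lemma}\label{lem.psi}
We have $|\Psi_r(\vartheta)|\le|\vartheta|$ and $|\Psi_r(\vartheta)-\Psi_{r'}(\vartheta)|\le\|r-r'\|\,|\vartheta|$. Call $\vartheta$ \emph{balanced} if $|a|\le|w|$. If $\vartheta$ is balanced, then so is $\vartheta-\eta\Psi_r(\vartheta)$, and $|\Psi_r(\vartheta)-\Psi_r(\vartheta')|\le4|\vartheta-\vartheta'|$ for every $\vartheta'$.
\end{lemma}
\begin{proof}
Since $\E[(x\cdot e)^2]=1$ for unit vectors $e$, we have $|\Gamma_r|\le\|r\|$. As $\Gamma_r$ is linear in $r$, this gives the first two bounds. If $\vartheta$ is balanced and $\Gamma=\Gamma_r(w)$, then
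\[
|w-\eta a\Gamma|^2-(a-\eta\,w\cdot\Gamma)^2\ge(1-\eta^2|\Gamma|^2)(|w|^2-a^2)\ge0 .
\]

For the last claim, let $w,w'\ne0$ form an angle $\phi$. The cone $\mathcal W$ on which $\one_{w\cdot x>0}\neq\one_{w'\cdot x>0}$ has probability $\phi/\pi\le|w-w'|/|w|$. For a standard Gaussian $x$, it depends only on the polar angle of $x$ in a plane containing $w$ and $w'$. Given this angle, the second moment of $x\cdot e$ is at most $2$. Hence $\E[\one_{\mathcal W}(x\cdot e)^2]\le2\phi/\pi$, and by homogeneity the same holds for $x$ uniform on $\mathbf S$. The Cauchy--Schwarz inequality gives
\[
|w|\,|\Gamma_r(w)-\Gamma_r(w')|\le\sqrt2\,|w-w'|,
\]
which is also true if $w=0$ or $w'=0$. When $\vartheta$ is balanced, the second component of $\Psi_r$ therefore changes by at most $|a-a'|+\sqrt2|w-w'|$. The first component equals $\E[r(x)\sigma(w\cdot x)]$ and is $1$-Lipschitz in $w$.
\end{proof}

Let $\Omega_0=\{\|\theta_0\|_N\le2\}$, and let $\beta^2$ be the fraction of indices $i$ with $|w_{0,i}|<1$. The variable $|w_{0,i}|^2$ has mean $2$ and variance $8/d$, so $\Prob(\Omega_0^c)\le8/d$ and $\E[\beta]\le\sqrt{8/d}$.

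By Lemma~\ref{lem.psi}, $|\theta^\id_{t,i}|\le2^t|\theta_{0,i}|$, and $\theta^\id_{t,i}$ is balanced whenever $|w_{0,i}|\ge1$. For the other indices we use
\[
|\Psi_r(\theta^\id_{t,i})-\Psi_r(\vartheta')|\le2|\theta^\id_{t,i}|+|\theta^\id_{t,i}-\vartheta'|\le C_T+|\theta^\id_{t,i}-\vartheta'| .
\]
On $\Omega_0$, inequality \eqref{eq.flip} gives $\|r_\theta-r_{\theta_t^\id}\|\le\min(2,\|f^N_\theta-f^N_{\theta_t^\id}\|)\le C_T\|\theta-\theta^\id_t\|_N$. Altogether, on $\Omega_0$, for all $t\le T$ and all $\theta$,
\begin{equation}\label{eq.stab}
\|\mathsf F(\theta)-\mathsf F(\theta_t^\id)\|_N\le C_T\big(\|\theta-\theta^\id_t\|_N+\beta\big).
\end{equation}

\subsection{The gradient stays close to the subspace \eqref{eq.S}}

Let $w_0\sim\mathcal N(0,\frac2dI_d)$. Denote by $\mathcal A$ the space of random vectors $(a,v+sw_0)$ with deterministic $(a,v,s)\in\R\times\R^d\times\R$, endowed with the $L^2$ norm.

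\begin{lemma}\label{lem.affine}
For every measurable $r:\mathbf S\to[-1,1]$ and every $\vartheta\in\mathcal A$, the $L^2$ distance from $\Psi_r(\vartheta)$ to $\mathcal A$ is at most $4\|\vartheta\|_{L^2}/\sqrt d$.
\end{lemma}
\begin{proof}
Write $\vartheta=(a,v+sw_0)$ and $w_0=\sqrt{2/d}\,\xi$, so that $\|\vartheta\|_{L^2}^2=a^2+|v|^2+2s^2$. By the Gaussian Poincar\'e inequality, the first component of $\Psi_r(\vartheta)$ has variance at most $2s^2/d$. It suffices to show that $\Gamma_r(v+sw_0)$ is within squared distance $14/d$ of a vector $v'+s'w_0$.

For fixed $x$, the quantity $r(x)\one_{(v+sw_0)\cdot x>0}$ is a function of the standard Gaussian variable $\xi\cdot\hat x$. Expand it in orthonormal Hermite polynomials as $\sum_jq_j(x)\mathrm H_j(\xi\cdot\hat x)$, where $\sum_jq_j(x)^2\le1$. This gives an orthogonal decomposition $\Gamma_r(v+sw_0)=\sum_j\Gamma^{(j)}$, with
\[
\Gamma^{(j)}=\sqrt d\;\E_x[q_j(x)\mathrm H_j(\xi\cdot\hat x)\,\hat x],\qquad
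\E[|\Gamma^{(j)}|^2]=d\;\E_{x,x'}[q_j(x)q_j(x')(\hat x\cdot\hat x')^{j+1}],
\]
where $x'$ is an independent copy of $x$. The term $\Gamma^{(0)}$ is deterministic.

Next, $\Gamma^{(1)}=\sqrt d\,M\xi$ with $M=\E[q_1(x)\hat x\hat x^\top]$. Let $M_0$ be the traceless part of $M$. For a traceless symmetric matrix $U$ with $|U|=1$, we have $\E[(\hat x^\top U\hat x)^2]=2/(d(d+2))$. By duality, $|M_0|^2\le2/d^2$. So $\Gamma^{(1)}$ is within squared distance $2/d$ of a deterministic multiple of $w_0$.

For a symmetric tensor $U$ of order three with $|U|=1$, Wick's formula gives
\[
\E[(U\cdot\hat x^{\otimes3})^2]=\frac{6+9\sum_l(\sum_iU_{iil})^2}{d(d+2)(d+4)}\le\frac{6+9d}{d(d+2)(d+4)}\le\frac9{d^2}.
\]
By duality again, $\E[|\Gamma^{(2)}|^2]=d\,|\E[q_2(x)\hat x^{\otimes3}]|^2\le9/d$. Finally,
\[
\sum_{j\ge3}\E[|\Gamma^{(j)}|^2]\le d\,\E[(\hat x\cdot\hat x')^4]\le3/d .
\]
The three errors sum to at most $14/d$.
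\end{proof}

\begin{proposition}\label{prop.bias}
For the subspace \eqref{eq.S} and all $t\le T$,
\[
\E\big[\one_{\Omega_0}\|(I-\mathsf P)\mathsf F(\theta^\id_t)\|_N\big]\le C_T(h+N^{-1/2}+d^{-1/2}).
\]
\end{proposition}
\begin{proof}
We construct a mean-field dynamics in $\mathcal A$. For $p\le m$, let $\pi_p=\Prob(a_{0,i}\in I_p)$, choose $\bar a_0^p\in I_p$, and set $\bar\vartheta^p_0=(\bar a_0^p,w_0)$. Given $\bar\vartheta_t^p=(\bar a^p_t,\bar w^p_t)\in\mathcal A$, define the deterministic functions
\[
\bar f_t(x)=\sum_p\pi_p\,\bar a_t^p\,\E[\sigma(\bar w_t^p\cdot x)],\qquad\bar r_t(x)=\E[\mathfrak L'(\bar f_t(x),y)\,|\,x].
\]
Let $U_t^p$ be the orthogonal projection of $\Psi_{\bar r_t}(\bar\vartheta^p_t)$ on $\mathcal A$, and set $\bar\vartheta^p_{t+1}=\bar\vartheta^p_t-\eta U_t^p$. By Lemma~\ref{lem.psi}, $\|\bar\vartheta^p_t\|_{L^2}\le2^t\sqrt3$.

For each $i$, evaluate $\bar\vartheta^p_t$ and $U^p_t$ at $p=p(i)$ and $w_0=w_{0,i}$. This defines two elements $\bar\theta_t$ and $U_t$ of $S$, with $\bar\theta_{t+1}=\bar\theta_t-\eta U_t$ and $\|\bar\theta_0-\theta_0\|_N\le h$.

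The function $f^N_{\bar\theta_t}$ is an average of $N$ i.i.d. elements of $L^2(\mathbf S)$ with mean $\bar f_t$ and second moment at most $C_T$. Hence $\E[\|r_{\bar\theta_t}-\bar r_t\|^2]\le C_T/N$. By Lemmas~\ref{lem.psi} and~\ref{lem.affine} and the Cauchy--Schwarz inequality,
\[
\E[\|\mathsf F(\bar\theta_t)-U_t\|_N]\le C_T(N^{-1/2}+d^{-1/2}).
\]
Set $u_t=\E[\one_{\Omega_0}\|\theta^\id_t-\bar\theta_t\|_N]$ and $u'_t=\E[\one_{\Omega_0}\|\mathsf F(\theta^\id_t)-U_t\|_N]$. Using \eqref{eq.stab}, we get
\[
u_0\le h,\qquad u_t'\le C_T(u_t+N^{-1/2}+d^{-1/2}),\qquad u_{t+1}\le u_t+u'_t .
\]
By induction, $u_t'\le C_T(h+N^{-1/2}+d^{-1/2})$. This proves the proposition, since $U_t\in S$.
\end{proof}

\subsection{End of the proof of Theorem \ref{thm.shared}}

Let $e_t=\|\theta_t-\theta^\id_t\|_N$. On $\Omega_0\cap\{e_t\le1\}$,
\[
\|\mathsf g(\theta_t;x,y)\|_N\le\sqrt d\,\|\theta_t\|_N\le\sqrt d\,(2^{T+1}+1)\le\Lambda,
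\]
so no clipping occurs at step $t+1$. On this event, \eqref{eq.ideal}, \eqref{eq.private} and \eqref{eq.stab} give
\[
e_{t+1}\le C_T(e_t+\beta)+\|(I-\mathsf P)\mathsf F(\theta^\id_t)\|_N+\Big\|\frac1b\sum_{j\in B_{t+1}}\mathsf g(\theta_t;x_j,y_j)-\mathsf F(\theta_t)\Big\|_N+\frac{2\Lambda}{b\mu}\|\mathsf Z_{t+1}\|_N .
\]
The examples of $B_{t+1}$ are independent of $(\theta_0,\theta_t)$. The last two terms thus have conditional expectations at most $\Lambda/\sqrt b$ and $2\Lambda\sqrt{\dim S}/(b\mu)$, and $b\ge n/(2T)$.

Let $d_S=N(d+1)$ for DP-SGD and $d_S=m(d+2)$ for shared-noise SGD, so that $\dim S\le d_S$. Set $\bar e_t=\E[\one_{\Omega_0}\min(1,e_t)]$. Since $\Prob(\Omega_0\cap\{e_t>1\})\le\bar e_t$,
\[
\bar e_{t+1}\le C_T\Big(\bar e_t+\frac1{\sqrt d}+\sqrt{\frac dn}+\frac{\sqrt{d\,d_S}}{n\mu}\Big)+\E\big[\one_{\Omega_0}\|(I-\mathsf P)\mathsf F(\theta^\id_t)\|_N\big].
\]
The last term is zero for DP-SGD, and Proposition~\ref{prop.bias} bounds it for shared-noise SGD. We conclude by induction from $\bar e_0=0$, using $\mathcal E\le\Prob(\Omega_0^c)+\sum_{t\le T}\bar e_t$.\hfill$\square$

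\section{Proof of Corollary \ref{cor.neuron}}
\label{app.neuron}

\subsection{The lower bound}

Let $w\sim\mathcal N(0,I_d/d)$. Then $\E[\sigma(w\cdot x)\sigma(w\cdot x')]=\kappa(\hat x\cdot\hat x')/2$ and $\E[|w|^2]=1$. By rotation invariance and Lemma~\ref{lem.trace},
\[
\|\Pi_kf^*\|^2=\E\big[\|\Pi_k[x\mapsto\sigma(w\cdot x)]\|^2\big]\ge2^{-k}\beta_k,
\]
where $\beta_k>0$ is the $k$-th Taylor coefficient of $\kappa$. Set $\alpha_k=2^{-k-1}\beta_k$. Under the conditions of Item~1, with $c$ small and $C$ large, the factor in Theorem~\ref{thm.two} is at least $3/4$. This proves Item~1.

\subsection{The upper bounds}

Take $a_{0,i}=1$, $m=1$, $h=0$, $\eta=1$, and the correlation loss $\mathfrak L(f,y)=-f\one_{y>0}$. Assumptions \textbf{A4} and \textbf{A5} hold, and $r_\theta(x)=-\one_{u\cdot x>0}$ for every $\theta$.

The odd part of $x\mapsto\one_{u\cdot x>0}\one_{w\cdot x>0}$ is a.e. equal to $(\mathrm{sign}(u\cdot x)+\mathrm{sign}(w\cdot x))/4$. Therefore $\Gamma_{r_\theta}(w)=-\gamma(\hat w+u)$, where $\gamma=\E[|u\cdot x|]/4$. Since $\E[(u\cdot x)^2]=1$ and $\E[(u\cdot x)^4]\le3$, we have $\gamma\in[1/7,1/4]$. Let $\phi\in(0,\pi)$ be the angle between $w$ and $u$. One step of \eqref{eq.ideal} maps a neuron to
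\[
a^+=a+\gamma|w|(1+\cos\phi),\qquad w^+=w+\gamma a(\hat w+u),\qquad\cot\phi^+=\cot\phi+\frac{\gamma a}{(|w|+\gamma a)\sin\phi}.
\]
In particular $a$, $|w|$ and $\cos\phi$ never decrease.

Call a neuron \emph{typical} if initially $|w|\le2$ and $\cos\phi\ge-1/2$. By Chebyshev's inequality, this has probability at least $1-6/d$. For a typical neuron,
\[
2a^+-|w^+|\ge(1-\gamma)(2a-|w|),
\]
so $|w|\le2a$ at all times. Hence $\cot\phi$ increases by at least $\gamma/3$ at each step, and $|\hat w_T-u|\le C_2/T$ for an absolute constant $C_2$. For every neuron, $a_T|w_T|\le4^T(1+|w_0|^2)$.

Let $\nu(\theta)=\frac1N\sum_i|a_i||w_i|$ and $\tilde f_\theta=f^N_\theta/\nu(\theta)$, with $\tilde f_\theta=0$ if $\nu(\theta)=0$. Then $\|\tilde f_\theta\|\le1$. The event $\Omega_1=\{\frac1N\sum_i|w_{0,i}|\ge1\}$ has probability $1-O(1/d)$, and $\nu(\theta^\id_T)\ge1$ on it.

The function $\tilde f_{\theta_T^\id}$ is a convex combination of the functions $x\mapsto\sigma(\hat w_{T,i}\cdot x)$, each of which is within distance $|\hat w_{T,i}-u|$ of $f^*$. By the Cauchy--Schwarz inequality, the total weight of the atypical neurons on $\Omega_1$ has expectation at most $C_T/\sqrt d$. Thus
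\[
\E[\|\tilde f_{\theta_T^\id}-f^*\|]\le C_2/T+C_T/\sqrt d .
\]
The function $\nu$ satisfies the same bound \eqref{eq.flip} as $f^N$. On $\Omega_0\cap\Omega_1\cap\{e_T\le1\}$, it follows that
\[
\|\tilde f_{\theta_T}-\tilde f_{\theta^\id_T}\|\le\|f^N_{\theta_T}-f^N_{\theta^\id_T}\|+|\nu(\theta_T)-\nu(\theta^\id_T)|\le C_Te_T .
\]
Since $\|\tilde f_{\theta_T}-f^*\|\le2$, we obtain
\[
\E[\mathcal R(\theta_T)]\le\E[\|\tilde f_{\theta_T}-f^*\|^2]\le\frac{2C_2}T+C_T\Big(\frac1{\sqrt d}+\mathcal E\Big).
\]
Choose $T=\lceil4C_2/\alpha\rceil$. By Theorem~\ref{thm.shared}, the second term is at most $\alpha/2$ under the conditions of Items~2 and~3, once $C$ is large enough. SGD without noise is the case $\mu=+\infty$ of DP-SGD. This completes the proof.\hfill$\square$

\end{document}
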